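# Asymptotic Equipartition for Cone-Restricted Entropies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cone-restricted entropies of George and Chitambar are obtained by shrinking the positive semidefinite cone in the programs for the max-relative entropy and the conditional min-entropy. Those authors showed on certain pure states that the standard asymptotic equipartition properties (AEPs) can then fail, and left open what the regularized smoothed quantities converge to. We determine both limits for all finite-dimensional states and all smoothing parameters in $(0,1)$, for every sequence of closed convex cones that contain positive definite operators and are closed under tensor products. Suppose the cones are also invariant under complex powers of a full-rank reference state or, for the min-entropy, under projections on the conditioning system. Then the limit differs from the standard one by exactly the regularized relative entropy from the state to the cones. For invariant cones containing the identity, we also characterize when the standard AEP holds without assuming closure under tensor products. As applications, the separable min-entropy obeys the standard AEP precisely on separable states, and cones of Schmidt number $2^{nr}$ restore this AEP precisely when $r$ is at least the entanglement cost. For dephased maximally entangled states we give a single-letter formula at every rate, in closed form for qubits.

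## 1 Introduction

One-shot quantum information theory connects to the asymptotic theory through the AEPs [2]. On many copies of a state, the smooth max-relative entropy per copy tends to $D(\rho\|\sigma)$, and the smooth conditional min-entropy per copy tends to $H(A|B)$. Both one-shot quantities are optimizations over the positive semidefinite cone. Smaller cones have operational meaning as well. For instance, the separable cone describes the communication value of a channel [3].

George and Chitambar [1] developed the theory for general cones, and their main results are "anti-standard" AEPs. If a pure state $\psi^{\otimes n}$ has exponentially small overlap with all states in the cone, its restricted divergence from the maximally mixed state falls short of the relative entropy [1, Theorem 1]. A parallel statement holds for the min-entropy of a maximally entangled state [1, Theorems 2 and 3]. In the other direction, they recover the standard limits for classical-quantum states with the separable cone, and for symmetric states with cones defined by an Abelian symmetry.

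As they point out, the anti-standard AEPs do not identify the limit. For a general state it was not known whether a limit exists, whether it depends on the smoothing, or how large the cone must be to give the standard value. Later work related the restricted max-divergence to locally measured divergences and evaluated it, without smoothing, on some highly symmetric states [4].

This work answers these questions. The main step is to show that smoothing a cone-restricted entropy is equivalent, up to $O(\sqrt n)$, to a composite hypothesis test. This brings in the generalized quantum Stein's lemma [5, 6, 7], which we extend to the unbounded sets of operators that occur here. One implication, the necessity of the entanglement cost in item 4 below, also uses the recent exponential strong converse for entanglement dilution [8, 9, 10].

**Summary of Main Results.** Spaces are finite-dimensional and $\varepsilon\in(0,1)$. Each cone $\mathcal K^{(n)}$ is closed and convex and contains a positive definite operator.

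1. If the cones are closed under tensor products, both regularized smoothed quantities converge for all states. The limits are independent of $\varepsilon$ and are given by variational formulas (Theorems 1 and 3).
2. For such cones let $R(\rho)$ be the regularized relative entropy from $\rho$ to the states in the cones.
   - If $\sigma$ has full rank and its complex powers preserve the cones, the max-divergence tends to $D(\rho\|\sigma)-R(\rho)$ (Theorem 2). The maximally mixed state always qualifies.
   - If projections on $B^n$ preserve the cones, the min-entropy tends to $H(A|B)+R(\rho)$ (Theorem 3).
3. Let the cones contain the identity and have the relevant invariance from item 2, with no relation assumed between different $n$. The standard AEP holds for all $\varepsilon$ if and only if the relative entropy from $\rho^{\otimes n}$ to the cone is $o(n)$ (Theorem 4).
4. Cones of Schmidt number $2^{nr+o(n)}$ give the standard min-entropy AEP on $\rho$ if and only if $r\geq E_C(\rho)$ (Theorem 5).
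   - For coherence rank and a full-rank diagonal $\sigma$, the threshold for the max-divergence is the coherence of formation (Corollary 2).
5. For dephased maximally entangled states, the limit for these Schmidt number cones is single-letter at every $r$ (Theorem 6 and Corollary 3).

## 2 Notation & Background

Logarithms are in base two. We write $\mathrm{Pos}(A)$ and $\mathrm D(A)$ for the positive semidefinite operators and the states on $A$, and $\pi$ for the maximally mixed state. We abbreviate $\rho_n=\rho^{\otimes n}$ and $\sigma_n=\sigma^{\otimes n}$. Spectral projectors are written as $\{X\geq t\}$, and $Q^\perp=I-Q$.

For $X\geq0$ of any trace, $D(\rho\|X)=\mathrm{Tr}\,\rho(\log\rho-\log X)$, which is $+\infty$ unless $\rho$ is supported within the support of $X$. For a set, $D(\rho\|\mathcal X)=\inf_{X\in\mathcal X}D(\rho\|X)$. The fidelity is $F(\rho,\tilde\rho)=\|\sqrt\rho\sqrt{\tilde\rho}\|_1^2$, and the purified distance ball around a state is
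$$\mathscr B^\varepsilon(\rho)=\{\tilde\rho\geq0:\ \mathrm{Tr}\,\tilde\rho\leq1,\ F(\rho,\tilde\rho)\geq1-\varepsilon^2\}.$$

By Chebyshev's inequality, for each $\delta>0$ there is a $c$ such that for all $n$ the *typical projector* $\Pi$, onto the eigenvalues of $\rho_n$ in the range $2^{-nH(\rho)\pm c\sqrt n}$, satisfies
$$\mathrm{Tr}\,\rho_n\Pi\geq1-\delta,\qquad \rho_n\Pi\leq2^{-nH(\rho)+c\sqrt n}I,\qquad \operatorname{rank}\Pi\leq2^{nH(\rho)+c\sqrt n}.\tag{1}$$

### 2.1 Cone-Restricted Entropies

Throughout, a *cone* is a closed convex cone $\mathcal K\subseteq\mathrm{Pos}$ containing a positive definite operator. Its dual is $\mathcal K^*$. Following [1],
$$D^{\mathcal K}_{\max}(P\|\sigma)=\log\inf\{\gamma:\gamma\sigma-P\in\mathcal K^*\},\qquad H^{\mathcal K}_{\min}(A|B)_P=-\inf_{\sigma_B\in\mathrm D(B)}D^{\mathcal K}_{\max}(P\|I_A\otimes\sigma_B).$$
The smoothed quantities $D_{\max}^{\mathcal K,\varepsilon}$ and $H_{\min}^{\mathcal K,\varepsilon}$ are respectively the infimum and the supremum over $\mathscr B^\varepsilon(\rho)$.

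For a nonempty set $\mathcal X\subseteq\mathrm{Pos}$, define
$$\mathrm{supp}_{\mathcal X}(P)=\sup_{X\in\mathcal X}\mathrm{Tr}\,PX,\qquad \mathrm{supp}^\varepsilon_{\mathcal X}(\rho)=\inf_{\tilde\rho\in\mathscr B^\varepsilon(\rho)}\mathrm{supp}_{\mathcal X}(\tilde\rho).$$
Both entropies are smoothed support functions:
$$D^{\mathcal K,\varepsilon}_{\max}(\rho\|\sigma)=\log\mathrm{supp}^\varepsilon_{\mathcal X}(\rho),\qquad \mathcal X=\{X\in\mathcal K:\mathrm{Tr}\,\sigma X\leq1\},\tag{2}$$
$$H^{\mathcal K,\varepsilon}_{\min}(A|B)_\rho=-\log\mathrm{supp}^\varepsilon_{\mathcal X}(\rho),\qquad \mathcal X=\{X\in\mathcal K:\mathrm{Tr}_AX\leq I_B\}.\tag{3}$$
Equation (2) follows from the definition of $\mathcal K^*$. Equation (3) is conic duality for $\min\{\mathrm{Tr}\,Y:Y\geq0,\ I\otimes Y-P\in\mathcal K^*\}$, where a large multiple of the identity is strictly feasible. The constraint in (3) may be made an equality, as in [1], whenever $\mathcal K\supseteq I_A\otimes\mathrm{Pos}(B)$.

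For a sequence of cones $\mathcal K^{(n)}\subseteq\mathrm{Pos}(A^{\otimes n})$, let $\mathcal F_n$ be the set of states in $\mathcal K^{(n)}$. A sequence of sets $\mathcal X_n\subseteq\mathrm{Pos}(A^{\otimes n})$ is *tensor-stable* if $X\otimes Y\in\mathcal X_{n+m}$ whenever $X\in\mathcal X_n$ and $Y\in\mathcal X_m$. For tensor-stable cones, subadditivity gives the limit
$$R(\rho)=\lim_{n\to\infty}\frac1nD(\rho_n\|\mathcal F_n).$$

### 2.2 Composite Hypothesis Testing

An *$\eta$-test* for $\rho$ is an operator $0\leq T\leq I$ with $\mathrm{Tr}\,\rho T\geq1-\eta$. We set
$$\beta_\eta(\rho\|\mathcal X)=\inf_{\eta\text{-tests }T}\mathrm{supp}_{\mathcal X}(T),\qquad D^\eta_h(\rho\|\mathcal X)=-\log\beta_\eta(\rho\|\mathcal X).$$
For convex $\mathcal X$, Sion's minimax theorem gives
$$\beta_\eta(\rho\|\mathcal X)=\sup_{X\in\mathcal X}\beta_\eta(\rho\|X).\tag{4}$$
We use the gentle measurement lemma in the following form. If $T$ is an $\eta$-test and $Q$ is a projector with $\mathrm{Tr}\,\rho Q\geq1-\delta$, then $QTQ$ is an $(\eta+2\sqrt\delta)$-test.

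**Proposition 1** (Generalized Stein's lemma [6, Theorem 4]). *Let $\mathcal S_n\subseteq\mathrm D(A^{\otimes n})$ be compact, convex and tensor-stable, and let $\mathcal S_1$ contain a full-rank state. For all states $\rho$ and all $\eta\in(0,1)$,*
$$\lim_{n\to\infty}\frac1nD^\eta_h(\rho_n\|\mathcal S_n)=\lim_{n\to\infty}\frac1nD(\rho_n\|\mathcal S_n).$$

We need this version because it does not assume closure under partial traces, which cones of growing rank lack.

### 2.3 Schmidt Number and Entanglement Cost

The entanglement rank cone $\mathrm{Ent}_k$ is generated by the pure states of Schmidt rank at most $k$. We denote its set of states by $\mathcal E_k$. These are exactly the states that can be prepared by LOCC from a maximally entangled state of rank $k$ (see [11]). Thus $\mathrm{Ent}_1=\mathrm{Sep}$, and for this cone $R$ is the regularized relative entropy of entanglement $E_R^\infty$. The entanglement cost $E_C(\rho)$ is the infimum of the rates $r$ at which states in $\mathcal E_{\lfloor2^{nr}\rfloor}$ approximate $\rho_n$ with vanishing trace distance.

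**Proposition 2** ([8, Theorem 8]; see also [9, 10]). *If $0\leq r<E_C(\rho)$, there are $a,\gamma>0$ such that $F(\rho_n,\omega)\leq a2^{-\gamma n}$ for all $n$ and all $\omega\in\mathcal E_{\lfloor2^{nr}\rfloor}$.*

## 3 Smoothed Support Functions

By (2) and (3), it suffices to understand smoothed support functions. The intuition has three parts.

1. On its typical subspace, $\rho_n$ is roughly $2^{-nH(\rho)}$ times the identity.
2. A state near $\rho_n$ therefore behaves like $2^{-nH(\rho)}$ times a test that accepts $\rho_n$.
3. The support function of a test is its worst-case error of the second kind.

To make this precise, let $a_n(\eta)$ and $b_n(\eta)$ be nondecreasing in $\eta\in(0,1)$. We write $a_n(\eta)\simeq b_n(\eta)$ if for all $\eta<\eta'$ there is a $C$ such that
$$a_n(\eta)\leq b_n(\eta')+C\sqrt n\quad\text{and}\quad b_n(\eta)\leq a_n(\eta')+C\sqrt n\qquad\text{for all }n.$$
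This relation is transitive. If $b_n(\eta)/n$ has one and the same limit for all $\eta$, then $a_n(\eta)/n$ has that limit too. Below, $C$ depends only on $\eta,\eta'$ and the states, never on the sets or cones.

### 3.1 Smoothing Is Equivalent to Testing

The proof of the next statement uses spectral cutoffs, as in the information spectrum method [12].

**Proposition 3.** *For every state $\rho$ and all nonempty sets $\mathcal X_n\subseteq\mathrm{Pos}(A^{\otimes n})$,*
$$-\log\mathrm{supp}^{\sqrt\eta}_{\mathcal X_n}(\rho_n)\simeq nH(\rho)+D^\eta_h(\rho_n\|\mathcal X_n).$$

*Proof.* Fix $\eta<\eta'$ and $\delta>0$ with $4\sqrt\delta\leq\eta'-\eta$. Take $\Pi$ from (1), and put $\lambda=2^{-nH(\rho)+c\sqrt n}$ and $N=2^{nH(\rho)+c\sqrt n}$.

First we turn a test into a state. Let $T$ be an $\eta$-test, let $t=\mathrm{Tr}\,\rho_nT$, and set $\tilde\rho=GG^*$ with $G=T\Pi\sqrt{\rho_n}/\sqrt t$. Since $T^2\leq T$ and $0\leq\Pi\rho_n\leq\rho_n$, we have $\mathrm{Tr}\,\tilde\rho\leq1$. Moreover,
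$$\sqrt{F(\rho_n,\tilde\rho)}=\|\sqrt{\rho_n}\,G\|_1\geq\frac{\mathrm{Tr}\,T\Pi\rho_n}{\sqrt t}\geq\frac{t-\delta}{\sqrt t},$$
so $F\geq t-2\delta\geq1-\eta'$. Finally, $\tilde\rho\leq\lambda T^2/t\leq\lambda T/(1-\eta)$. Hence
$$\mathrm{supp}^{\sqrt{\eta'}}_{\mathcal X_n}(\rho_n)\leq\frac{\lambda}{1-\eta}\,\beta_\eta(\rho_n\|\mathcal X_n).$$

Next we turn a state into a test. Let $\tilde\rho\in\mathscr B^{\sqrt\eta}(\rho_n)$ and $T=\{\tilde\rho\geq\delta/N\}$. Insert $I=T+\Pi T^\perp+\Pi^\perp T^\perp$ into $\|\sqrt{\rho_n}\sqrt{\tilde\rho}\|_1$ and apply Hölder's inequality:
$$\sqrt{1-\eta}\leq\|\sqrt{\rho_n}T\|_2+\|\sqrt{\rho_n}\Pi\|_1\|T^\perp\sqrt{\tilde\rho}\|_\infty+\|\sqrt{\rho_n}\Pi^\perp\|_2\leq\sqrt{\mathrm{Tr}\,\rho_nT}+2\sqrt\delta.$$
Here we used $\|\sqrt{\rho_n}\Pi\|_1\leq\sqrt N$. It follows that $\mathrm{Tr}\,\rho_nT\geq1-\eta-4\sqrt\delta$, so $T$ is an $\eta'$-test. As $\tilde\rho\geq(\delta/N)T$,
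$$\mathrm{supp}^{\sqrt\eta}_{\mathcal X_n}(\rho_n)\geq\frac\delta N\,\beta_{\eta'}(\rho_n\|\mathcal X_n).$$
Taking logarithms of the two bounds proves the claim. ∎

### 3.2 Stein's Lemma Without Normalization

The sets in (2) and (3) do not consist of states, and the first can be unbounded when $\sigma$ is singular. We reduce to Proposition 1 by truncating the operators and adding one dimension.

**Proposition 4.** *Let $\mathcal X_n\subseteq\mathrm{Pos}(A^{\otimes n})$ be convex and tensor-stable, and let $\mathcal X_1$ contain some $X_1>0$. For all states $\rho$ and all $\eta\in(0,1)$,*
$$\lim_{n\to\infty}\frac1nD^\eta_h(\rho_n\|\mathcal X_n)=L:=\inf_n\frac1nD(\rho_n\|\mathcal X_n)\in[-\infty,\infty).$$
*The value of $L$ is unchanged if only positive definite elements of $\mathcal X_n$ are used.*

*Proof.* The last statement follows from $(1-t)X+tX_1^{\otimes n}\geq(1-t)X$ and the operator monotonicity of the logarithm.

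*Upper bound.* Fix a positive definite $X\in\mathcal X_m$ and write $n=lm+j$ with $0\leq j<m$. The element $X^{\otimes l}\otimes X_1^{\otimes j}$ of $\mathcal X_n$ dominates a fixed positive multiple of $X^{\otimes l}\otimes\rho^{\otimes j}$. The ordinary Stein's lemma for $\rho_m$ and $X/\mathrm{Tr}\,X$ then bounds the upper limit by $D(\rho_m\|X)/m$. Optimizing over $m$ and $X$ gives $L$.

*Lower bound.* Assume $L>-\infty$. Fix $\gamma>0$ and $M>\max\{2^{\gamma-L},\|X_1\|_\infty\}$. Let $\mathcal Y_n$ be the closure of
$$\{Y:\ 0\leq Y\leq M^nI,\ \ Y\leq X\text{ for some }X\in\mathcal X_n\}.$$
These sets are compact, convex and tensor-stable.

We claim that $D(\rho_n\|Y)\geq nL$ on $\mathcal Y_n$. Before taking the closure, this is operator monotonicity. By continuity it extends to the positive definite points $(1-t)Y+tX_1^{\otimes n}$ of the closure. By convexity of $D$ it extends to $Y$ itself as $t\to0$.

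Now embed $A$ into $A\oplus\mathbb C$, let $V$ be the $n$-fold tensor power of the embedding, and put $\kappa=2M\dim A$. Define
$$\mathcal S_n=\{\omega\in\mathrm D((A\oplus\mathbb C)^{\otimes n}):\ \kappa^nV^*\omega V\in\mathcal Y_n\}.$$
For each $Y\in\mathcal Y_n$, this set contains $\hat Y=\kappa^{-n}Y\oplus(1-\kappa^{-n}\mathrm{Tr}\,Y)\pi^\perp$, where $\pi^\perp$ is maximally mixed on the complement of $A^{\otimes n}$. The state $\hat X_1$ has full rank, so Proposition 1 applies. Data processing under the pinching onto these two blocks gives $D(V\rho_nV^*\|\mathcal S_n)\geq n(L+\log\kappa)$. Evaluate the resulting tests on $\hat Y$ and compress them by $V$. For large $n$ we obtain an $\eta/2$-test $T$ for $\rho_n$ with
$$\mathrm{Tr}\,TY\leq b_n:=2^{-n(L-\gamma)}\qquad\text{for all }Y\in\mathcal Y_n.$$

It remains to undo the truncation. Given $X\in\mathcal X_n$, let $Q=\{X>M^n\}$. Then $Q^\perp X+M^nQ\in\mathcal Y_n$, so
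$$\mathrm{Tr}\,(Q^\perp TQ^\perp)X\leq b_n,\qquad \mathrm{Tr}\,TQ\leq b_nM^{-n}\to0.$$
Since $\|\sqrt TQ^\perp\sqrt{\rho_n}\|_2\geq\sqrt{1-\eta/2}-\sqrt{\mathrm{Tr}\,TQ}$, the operator $Q^\perp TQ^\perp$ is an $\eta$-test for large $n$, uniformly in $X$. By (4), $\beta_\eta(\rho_n\|\mathcal X_n)\leq b_n$. Letting $\gamma\to0$ finishes the proof. ∎

### 3.3 Related Frameworks

Fang, Fawzi and Fawzi [14] prove an AEP for the *unrestricted* smooth max-divergence between two sets whose polars are tensor-stable. Here the cone constrains the test operator, and nothing is assumed about polars. The single-copy expression inside Theorem 1 below is also known. It appears as a variational upper bound on measured relative entropies in work of Berta and Tomamichel [13] and of Rippchen, Sreekumar and Berta [4]. We show that its regularization is the exact limit of the smoothed restricted max-divergence.

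## 4 Tensor-Stable Cones Satisfy an AEP

### 4.1 The Restricted Max-Divergence AEP

We begin with the most general form, which has no condition on the states.

**Theorem 1.** *Let $\mathcal K^{(n)}$ be tensor-stable cones. For all states $\rho,\sigma$ and all $\varepsilon\in(0,1)$,*
$$\lim_{n\to\infty}\frac1nD^{\mathcal K^{(n)},\varepsilon}_{\max}(\rho_n\|\sigma_n)=\sup_n\frac1n\sup_{X\in\mathcal K^{(n)},\,X>0}\big[\mathrm{Tr}\,\rho_n\log X-\log\mathrm{Tr}\,\sigma_nX\big],$$
*where the value $+\infty$ is allowed.*

*Proof.* The sets $\mathcal X_n=\{X\in\mathcal K^{(n)}:\mathrm{Tr}\,\sigma_nX\leq1\}$ satisfy the hypotheses of Proposition 4. By (2) and Proposition 3, the limit is $-H(\rho)-L$. Now $-nH(\rho)-D(\rho_n\|X)=\mathrm{Tr}\,\rho_n\log X$, and it is optimal to scale each $X>0$ so that $\mathrm{Tr}\,\sigma_nX=1$. ∎

The limit splits into the standard value and a resource measure when the reference state respects the cones.

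**Definition 1.** A state $\sigma>0$ is *compatible* with the cones if $\sigma_n^zX\sigma_n^{\bar z}\in\mathcal K^{(n)}$ for all $n$, all $X\in\mathcal K^{(n)}$ and all $z\in\mathbb C$.

The state $\pi$, which is the reference state in [1, Theorem 1], is compatible with every sequence of cones. Full-rank product states are compatible with the entanglement rank and PPT cones.

**Theorem 2.** *Let $\mathcal K^{(n)}$ be any sequence of cones and let $\sigma$ be compatible with it. For every state $\rho$,*
$$nD(\rho\|\sigma)-D^{\mathcal K^{(n)},\sqrt\eta}_{\max}(\rho_n\|\sigma_n)\simeq D^\eta_h(\rho_n\|\mathcal F_n).\tag{5}$$
*If the cones are also tensor-stable, then for all $\varepsilon\in(0,1)$,*
$$\lim_{n\to\infty}\frac1nD^{\mathcal K^{(n)},\varepsilon}_{\max}(\rho_n\|\sigma_n)=D(\rho\|\sigma)-R(\rho).$$

*Proof.* Write $\sigma_n=\sum_\lambda\lambda P_\lambda$, with $\nu\leq(n+1)^{\dim A}$ distinct eigenvalues. The pinching $\sum_\lambda P_\lambda XP_\lambda$ is the long-time average of $\sigma_n^{it}X\sigma_n^{-it}$, so it preserves the closed convex cone $\mathcal K^{(n)}$. Conjugating by $\sigma_n^{\pm1/2}$ shows that
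$$X^\pm:=\sum_\lambda\lambda^{\pm1}P_\lambda XP_\lambda\in\mathcal K^{(n)}\qquad\text{for all }X\in\mathcal K^{(n)}.$$
Let $\mathcal X_n$ be as in the previous proof. If $X\in\mathcal X_n$ then $\mathrm{Tr}\,X^+\leq1$, and if $\omega\in\mathcal F_n$ then $\omega^-\in\mathcal X_n$.

Put $\mu=2^{n\mathrm{Tr}\rho\log\sigma}$ and fix $\delta>0$. Let $P$ be the sum of the $P_\lambda$ with $\lambda$ in the range $\mu2^{\pm c\sqrt n}$. By Chebyshev's inequality, $\mathrm{Tr}\,\rho_nP\geq1-\delta$ for a suitable $c$ independent of $n$. The pinching inequality [15] gives
$$PXP\leq\nu2^{c\sqrt n}\mu^{-1}X^+,\qquad P\omega P\leq\nu2^{c\sqrt n}\mu\,\omega^-.$$
Replacing a test $T$ by $PTP$ therefore yields
$$\beta_{\eta+2\sqrt\delta}(\rho_n\|\mathcal X_n)\leq\nu2^{c\sqrt n}\mu^{-1}\beta_\eta(\rho_n\|\mathcal F_n),\qquad\beta_{\eta+2\sqrt\delta}(\rho_n\|\mathcal F_n)\leq\nu2^{c\sqrt n}\mu\,\beta_\eta(\rho_n\|\mathcal X_n).$$
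That is, $D_h^\eta(\rho_n\|\mathcal X_n)\simeq D_h^\eta(\rho_n\|\mathcal F_n)+n\mathrm{Tr}\,\rho\log\sigma$. Proposition 3 now gives (5), and Proposition 1 gives the limit. ∎

Some condition on $\sigma$ is needed. For the separable cone and a full-rank entangled state $\rho=\sigma$, Theorem 1 gives $0$, whereas $D(\rho\|\sigma)-R(\rho)<0$.

### 4.2 The Restricted Min-Entropy AEP

**Definition 2.** Cones on $A^n\otimes B^n$ are *$B$-invariant* if $(I\otimes Q)X(I\otimes Q)\in\mathcal K^{(n)}$ for all $X\in\mathcal K^{(n)}$ and all projectors $Q$ on $B^n$.

This holds for every cone preserved by local completely positive maps.

**Theorem 3.** *Let $\rho\in\mathrm D(A\otimes B)$ and $\varepsilon\in(0,1)$.*

1. *If the cones are tensor-stable, then*
$$\lim_{n\to\infty}\frac1nH^{\mathcal K^{(n)},\varepsilon}_{\min}(A^n|B^n)_{\rho_n}=-\sup_n\frac1n\sup\{\mathrm{Tr}\,\rho_n\log X:\ X\in\mathcal K^{(n)},\ X>0,\ \mathrm{Tr}_{A^n}X\leq I\}.$$
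2. *If the cones are $B$-invariant, then*
$$H^{\mathcal K^{(n)},\sqrt\eta}_{\min}(A^n|B^n)_{\rho_n}-nH(A|B)_\rho\simeq D^\eta_h(\rho_n\|\mathcal F_n).\tag{6}$$
3. *If they are both, the limit equals $H(A|B)_\rho+R(\rho)$.*

*Proof.* Let $\mathcal X_n=\{X\in\mathcal K^{(n)}:\mathrm{Tr}_{A^n}X\leq I\}$. Item 1 follows from (3) and Propositions 3 and 4. Item 3 follows from item 2 and Proposition 1. For item 2, by Proposition 3 it suffices to show
$$D_h^\eta(\rho_n\|\mathcal X_n)+nH(B)_\rho\simeq D_h^\eta(\rho_n\|\mathcal F_n).$$

Fix $\delta>0$ and let $P$ be the typical projector (1) of $\rho_B^{\otimes n}$. We suppress identities on $A^n$. For $X\in\mathcal X_n$, the operator $PXP$ lies in the cone and has trace at most $\operatorname{rank}P$. Replacing a test $T$ by $PTP$ gives
$$\beta_{\eta+2\sqrt\delta}(\rho_n\|\mathcal X_n)\leq2^{nH(B)+c\sqrt n}\beta_\eta(\rho_n\|\mathcal F_n).$$

For the other direction we must rescale a state $\omega\in\mathcal F_n$ into $\mathcal X_n$, although its marginal may have large eigenvalues. These eigenvalues occupy too small a subspace to matter for $\rho_n$. Put $\theta=2^{-nH(B)+c\sqrt n}/\delta$ and $Q=\{\omega_{B^n}\leq\theta\}$. Then $Q\omega Q/\theta\in\mathcal X_n$. Also $\operatorname{rank}Q^\perp\leq1/\theta$, so by (1),
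$$\mathrm{Tr}\,\rho_B^{\otimes n}Q^\perp\leq\delta+2^{-nH(B)+c\sqrt n}/\theta=2\delta.$$
If $T$ is an $\eta$-test, then $QTQ$ is an $(\eta+3\sqrt\delta)$-test and $\mathrm{Tr}\,QTQ\omega\leq\theta\,\mathrm{supp}_{\mathcal X_n}(T)$. This test depends on $\omega$, which (4) permits. We conclude that
$$\beta_{\eta+3\sqrt\delta}(\rho_n\|\mathcal F_n)\leq\theta\,\beta_\eta(\rho_n\|\mathcal X_n).\qquad∎$$

In [1], the separable cone was shown to give the standard value on classical-quantum states but not on maximally entangled ones. We can now decide every state.

**Corollary 1.** *For all $\rho\in\mathrm D(A\otimes B)$ and $\varepsilon\in(0,1)$,*
$$\lim_{n\to\infty}\frac1nH^{\mathrm{Sep},\varepsilon}_{\min}(A^n|B^n)_{\rho_n}=H(A|B)_\rho+E_R^\infty(\rho).$$
*This equals $H(A|B)_\rho$ if and only if $\rho$ is separable.*

*Proof.* Apply Theorem 3 and the faithfulness of $E_R^\infty$ [16]. ∎

### 4.3 A Criterion Without Tensor Stability

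The anti-standard AEPs of [1] allow cones with no relation between different $n$. A limit need not exist in that generality, but we can still say when the standard one is attained.

**Theorem 4.** *Let $\mathcal K^{(n)}$ be any sequence of cones containing the identity, and let $\sigma$ be compatible with it. Then*
$$\lim_{n\to\infty}\frac1nD^{\mathcal K^{(n)},\varepsilon}_{\max}(\rho_n\|\sigma_n)=D(\rho\|\sigma)\ \text{ for all }\varepsilon\in(0,1)\quad\Longleftrightarrow\quad D(\rho_n\|\mathcal F_n)=o(n).$$
*For $B$-invariant cones containing the identity, the same condition is equivalent to the standard min-entropy AEP holding for all $\varepsilon\in(0,1)$.*

*Proof.* By (5) and (6), each AEP is equivalent to $D_h^\eta(\rho_n\|\mathcal F_n)=o(n)$ for all $\eta\in(0,1)$. Data processing gives
$$0\leq(1-\eta)D_h^\eta(\rho_n\|\mathcal F_n)\leq D(\rho_n\|\mathcal F_n)+1,$$
which proves sufficiency.

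For necessity, fix $\eta,\gamma,\delta\in(0,1)$ and let $d$ be the dimension of one copy. By (4), for large $n$ some state in $\mathcal F_n$ has $\beta_\eta\geq2^{-n\gamma}$. Mixing it equally with $\pi^{\otimes n}$ gives $\omega\in\mathcal F_n$ with
$$\beta_\eta(\rho_n\|\omega)\geq2^{-n\gamma-1},\qquad\omega\geq d^{-n}I/2.$$
Let $Q=\{\omega\leq2^{-n(H(\rho)+2\gamma)}\}$ and take $\Pi$ from (1). Since $\mathrm{Tr}\,Q\Pi Q\omega\leq2^{-2n\gamma+c\sqrt n}$, the operator $Q\Pi Q$ cannot be an $\eta$-test for large $n$. The Cauchy–Schwarz inequality then gives
$$\mathrm{Tr}\,\rho_nQ\leq\|\Pi Q\sqrt{\rho_n}\|_2+\|\Pi^\perp\sqrt{\rho_n}\|_2\leq\sqrt{1-\eta}+\sqrt\delta.$$
Bounding $-\log\omega$ separately on $Q^\perp$ and on $Q$, we obtain
$$D(\rho_n\|\omega)\leq2n\gamma+(\sqrt{1-\eta}+\sqrt\delta)(n\log d+1).$$
Divide by $n$ and let $n\to\infty$. Then let $\gamma,\delta\to0$ and $\eta\to1$. ∎

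**Remark.** For pure $\psi$, the test $T=\psi^{\otimes n}$ in (5) shows that exponentially small overlap with $\mathcal F_n$ breaks the standard AEP, as found in [1, Theorem 1]. At a fixed $\varepsilon>0$, however, the overlap condition is not necessary.

To see this, let $\phi_n$ be a pure state with $\mathrm{Tr}\,\phi_n\psi^{\otimes n}=1/n$. Let $\mathcal K^{(n)}$ be generated by $\phi_n$ and all $X$ with $I\leq X\leq2I$. The normalized component of $\psi^{\otimes n}$ orthogonal to $\phi_n$ lies in $\mathscr B^\varepsilon(\psi^{\otimes n})$ once $n\geq\varepsilon^{-2}$. It shows that $D^{\mathcal K^{(n)},\varepsilon}_{\max}(\psi^{\otimes n}\|\pi^{\otimes n})\leq1$, although the overlap is at least $1/n$.

## 5 The Entanglement Cost Is the Threshold for the Standard AEP

We now apply the general results to the cones that interpolate between $\mathrm{Sep}$ and $\mathrm{Pos}$. For $r\geq0$ the cones $\mathrm{Ent}_{\lfloor2^{nr}\rfloor}(A^n:B^n)$ are tensor-stable, since $\lfloor2^{nr}\rfloor\lfloor2^{mr}\rfloor\leq\lfloor2^{(n+m)r}\rfloor$. We may therefore define
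$$R_r(\rho)=\lim_{n\to\infty}\frac1nD(\rho_n\|\mathcal E_{\lfloor2^{nr}\rfloor}).$$

### 5.1 Entanglement Rank Cones

**Theorem 5.** *Let $\rho\in\mathrm D(A\otimes B)$, let $\sigma$ be a full-rank product state, let $\varepsilon\in(0,1)$, and suppose $\frac1n\log k_n\to r$. Then*
$$\lim_{n\to\infty}\frac1nH^{\mathrm{Ent}_{k_n},\varepsilon}_{\min}(A^n|B^n)_{\rho_n}=H(A|B)_\rho+R_r(\rho),$$
$$\lim_{n\to\infty}\frac1nD^{\mathrm{Ent}_{k_n},\varepsilon}_{\max}(\rho_n\|\sigma_n)=D(\rho\|\sigma)-R_r(\rho).$$
*The function $r\mapsto R_r(\rho)$ is nonincreasing, convex and $1$-Lipschitz. It satisfies $R_0=E_R^\infty$, and*
$$R_r(\rho)=0\quad\Longleftrightarrow\quad r\geq E_C(\rho).$$

*Proof.* Let $k'\leq k$ and $l=\lceil k/k'\rceil$. A unit vector $v$ of Schmidt rank at most $k$ is a sum of $l$ orthogonal vectors $v_j$ of Schmidt rank at most $k'$, and $vv^*\leq l\sum_jv_jv_j^*$. Hence
$$\beta_\eta(\rho_n\|\mathcal E_{k'})\leq\beta_\eta(\rho_n\|\mathcal E_k)\leq\lceil k/k'\rceil\,\beta_\eta(\rho_n\|\mathcal E_{k'}).$$
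Together with Proposition 1, this shows that $R_r$ is nonincreasing and $1$-Lipschitz, and that
$$\frac1nD_h^\eta(\rho_n\|\mathcal E_{k_n})\to R_r(\rho)\qquad\text{for all }\eta\in(0,1).\tag{7}$$
The two limits follow from (5), (6) and (7). Tensoring optimal states at rates $r$ and $r'$ gives $R_{(r+r')/2}\leq(R_r+R_{r'})/2$, and continuity then gives convexity.

If $r>E_C(\rho)$, states in $\mathcal E_{\lfloor2^{nr}\rfloor}$ approach $\rho_n$ in trace distance. Then $\beta_{1/2}\geq1/2-o(1)$, so $R_r=0$ by (7). Continuity covers $r=E_C(\rho)$. If $r<E_C(\rho)$, Proposition 2 and the inequality $D\geq-\log F$ give $R_r\geq\gamma>0$. ∎

For $0\leq r<E_C(\rho)$, these properties imply
$$\max\{E_R^\infty(\rho)-r,0\}\leq R_r(\rho)\leq E_R^\infty(\rho)\Big(1-\frac r{E_C(\rho)}\Big).$$
For a pure state both $E_R^\infty$ and $E_C$ equal $H(A)$, so the two bounds meet. The restricted min-entropy per copy then tends to $-\min\{r,H(A)\}$.

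Let $d=\min\{d_A,d_B\}$. The Schmidt number must have rate at least $\log d$ if the standard AEP is to hold on the maximally entangled state, as found in [1]. Theorem 5 shows that $k_n=d^{\,n-o(n)}$ is enough for every state, and that a given state needs only the rate $E_C(\rho)$.

### 5.2 Coherence Rank Cones

Fix a basis of $A$ and the product basis of $A^{\otimes n}$. Let $\mathrm{Coh}_k$ be the cone generated by the pure states with at most $k$ nonzero amplitudes, and let $\mathcal C_k$ be its set of states. Define the isometry $W|x\rangle=|xx\rangle$.

The coherence of formation $C_F$ is the convex roof of the entropy of the diagonal of a pure state. It is a single-letter quantity, and $E_C(W\rho W^*)=C_F(\rho)$ [17].

**Corollary 2.** *Let $\rho\in\mathrm D(A)$, let $\sigma>0$ be a diagonal state, let $\varepsilon\in(0,1)$, and suppose $\frac1n\log k_n\to r$. Then*
$$\lim_{n\to\infty}\frac1nD^{\mathrm{Coh}_{k_n},\varepsilon}_{\max}(\rho_n\|\sigma_n)=D(\rho\|\sigma)-R_r(W\rho W^*).$$
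*This equals $D(\rho\|\sigma)$ if and only if $r\geq C_F(\rho)$.*

*Proof.* The state $\sigma$ is compatible with these cones. Write $W$ also for $W^{\otimes n}$. By (5), (7) and Theorem 5, it suffices to prove
$$\beta_\eta(\rho_n\|\mathcal C_k)\leq\beta_\eta(W\rho_nW^*\|\mathcal E_k)\leq4\beta_\eta(\rho_n\|\mathcal C_k).$$
The first inequality holds because $W\mathcal C_kW^*\subseteq\mathcal E_k$.

For the second, let $|\psi\rangle$ be a unit vector of Schmidt rank at most $k$. Then $v=W^*|\psi\rangle$ is the diagonal of a matrix with Hilbert–Schmidt norm $1$ and trace norm at most $\sqrt k$, so
$$\|v\|_2\leq1,\qquad\|v\|_1\leq\sqrt k.\tag{8}$$
As in compressed sensing [18], order the entries of $v$ by decreasing modulus and cut them into blocks $v_1,v_2,\dots$ of $k$ entries. Then $\|v_{b+1}\|_2\leq\|v_b\|_1/\sqrt k$, so $\sum_b\|v_b\|_2\leq2$. For any test $T$, the triangle inequality gives $\|\sqrt Tv\|_2\leq2\sqrt{\mathrm{supp}_{\mathcal C_k}(T)}$. Hence $\mathrm{supp}_{\mathcal E_k}(WTW^*)\leq4\,\mathrm{supp}_{\mathcal C_k}(T)$. ∎

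### 5.3 Special Case: Dephased Maximally Entangled States

The quantity $R_r$ is regularized, as $E_R^\infty$ and $E_C$ are. We now remove the regularization for a family of mixed states on which $E_R^\infty$ and $E_C$ can differ. For a probability distribution $p$ on $\mathbb Z_d$, let
$$\rho_p=\sum_zp(z)\Phi_z,\qquad|\Phi_z\rangle=\frac1{\sqrt d}\sum_xe^{2\pi ixz/d}|xx\rangle.$$
For $v\in\mathbb C^d$, let $\hat v(z)=\langle\Phi_z|Wv\rangle$ be its unitary Fourier transform. For $s\in[0,1]$ put $q=2/(1+s)$ and
$$\mathcal M_s=\operatorname{conv}\{|\hat v|^2:\|v\|_q\leq1\}\subseteq\mathbb R^d_{\geq0},\qquad g_s=\min_{m\in\mathcal M_s}\sum_zp(z)\log\frac{p(z)}{m(z)}.$$

**Theorem 6.** *For all $d\geq2$, all $p$ and all $r\geq0$,*
$$R_r(\rho_p)=\max_{s\in[0,1]}\,(g_s-sr).$$

For qubits this optimization can be solved. We write $h_2$ for the binary entropy.

**Corollary 3.** *Let $d=2$ and $\rho=(1-p)\Phi_0+p\Phi_1$ with $0<p<1/2$. Let $r=h_2(\alpha)$ with $0<\alpha<\frac12-\sqrt{p(1-p)}$, and let $u$ be the smaller root of $(1-\alpha)u^2-(1-2p)u+\alpha=0$. Then*
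$$R_r(\rho)=1-h_2(p)+r-2\big[(1-p)\log(1+u)+p\log(1-u)-\alpha\log u\big].$$

This covers all rates strictly between $0$ and $E_C(\rho)=h_2\big(\frac12-\sqrt{p(1-p)}\big)$ [22]. For $p=0.1$, the curve starts at $E_R^\infty\approx0.531$, has the value $0.137$ at $r\approx0.469$, and vanishes at $E_C\approx0.722$.

The bracket is the familiar growth exponent of a Krawtchouk polynomial, and the corollary is closely related to the extremal properties of Hamming spheres found by Kirshner and Samorodnitsky [21]. Both proofs are in the Appendix.

## 6 Conclusion

The restricted max-divergence and min-entropy satisfy an AEP whenever the cones are tensor-stable. Under the invariance conditions above, the departure from the standard value is the regularized relative entropy of resource. The anti-standard AEPs of [1] thus extend to identities for all states. For entanglement rank cones, the size of the departure at rate zero is $E_R^\infty$, and the rate at which it disappears is $E_C$.

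Several questions remain. Our general formulas are regularized, and for entanglement rank cones we evaluated the whole curve only on pure states and dephased maximally entangled states. For a non-product $\sigma$, Theorem 1 gives the limit, but we do not know the least Schmidt number rate at which it equals $D(\rho\|\sigma)$. We have also not treated the extended min-entropy of bipartite channels considered in [1], where the smoothing is in diamond norm.

## 7 Appendix

### 7.1 Proof of Theorem 6

Write $R_t=R_t(\rho_p)$. On $n$ copies, $z$ ranges over $\mathbb Z_d^n$ and $\Phi_z$ is the corresponding tensor product. We show that
$$g_s=\inf_{t\geq0}(R_t+st)\qquad\text{for all }s\in[0,1].\tag{9}$$
By Theorem 5, the graph of $R$ has a supporting line at each $r$ with slope in $[-1,0]$, so (9) implies the theorem.

*Proof of $R_t+st\geq g_s$.* We tensorize the first-order optimality condition, in the spirit of [14, 19]. Let $m$ attain $g_s$. Put $w=p/m$ on the support of $p$ and $w=0$ elsewhere. Optimality gives $\sum_zw(z)m'(z)\leq1$ for all $m'\in\mathcal M_s$. In other words, $v\mapsto\sqrt w\,\hat v$ is a contraction from $\ell_q$ to $\ell_2$. Since $q\leq2$, Minkowski's inequality shows that its tensor powers are contractions too [20].

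For $v$ satisfying (8), Hölder's inequality gives $\|v\|_q\leq\|v\|_1^s\|v\|_2^{1-s}\leq k^{s/2}$. Therefore every $\omega\in\mathcal E_k$ satisfies
$$\sum_zw^{\otimes n}(z)\,\mathrm{Tr}\,\Phi_z\omega\leq k^s.$$
Data processing, Jensen's inequality and $\sum_zp(z)\log w(z)=g_s$ now give
$$D(\rho_p^{\otimes n}\|\omega)\geq\sum_zp^{\otimes n}(z)\log\frac{p^{\otimes n}(z)}{\mathrm{Tr}\,\Phi_z\omega}\geq ng_s-s\log k.$$
Taking $k=\lfloor2^{nt}\rfloor$ proves the inequality.

*Proof of $\inf_t(R_t+st)\leq g_s$.* Fix $J\in\mathbb N$ and put $\Delta=(\log d)/J$. The function $m^{\otimes n}$ is a mixture of functions $|\hat v|^2$ with $v\in\mathbb C^{d^n}$ and $\|v\|_q\leq1$. The $i$-th largest entry of such a $v$ has modulus at most $i^{-1/q}$.

Split $v=\sum_{j=1}^Jv_j$ by assigning the $i$-th largest entry to one $j$ with $2^{n(j-1)\Delta}\leq i\leq2^{nj\Delta}$. Then $v_j$ has at most $\lfloor2^{nj\Delta}\rfloor$ nonzero entries. Since $(2-q)/q=s$,
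$$\|v_j\|_2^2\leq\|v_j\|_\infty^{2-q}\|v\|_q^q\leq2^{-ns(j-1)\Delta}.$$
The operator $\sum_z|\hat v_j(z)|^2\Phi_z$ is the average of $Wv_jv_j^*W^*$ over the local unitaries $|x,y\rangle\mapsto|x+a,y+a\rangle$, $a\in\mathbb Z_d^n$. It therefore lies in $\mathrm{Ent}_{\lfloor2^{nj\Delta}\rfloor}$. Use $|\hat v|^2\leq J\sum_j|\hat v_j|^2$, average over $v$ and normalize. This yields states $\omega_j=\sum_zm_j(z)\Phi_z\in\mathcal E_{\lfloor2^{nj\Delta}\rfloor}$ such that
$$m^{\otimes n}\leq J\sum_{j=1}^J2^{-ns(j-1)\Delta}m_j.$$

By the law of large numbers, for large $n$ the inequality $m^{\otimes n}\geq2^{-n(g_s+\Delta)}p^{\otimes n}$ holds with $p^{\otimes n}$-probability at least $1/2$. By the pigeonhole principle, there are then an index $j$ and a set $S$ with $p^{\otimes n}(S)\geq1/(2J)$ on which
$$m_j\geq J^{-2}2^{-n\xi_j}p^{\otimes n},\qquad\xi_j:=g_s+\Delta-s(j-1)\Delta.$$
Every $\frac1{4J}$-test $T$ satisfies $\sum_{z\in S}p^{\otimes n}(z)\mathrm{Tr}\,T\Phi_z\geq\frac1{4J}$, and so $\mathrm{Tr}\,T\omega_j\geq2^{-n\xi_j}/(4J^3)$.

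Some $j$ occurs for infinitely many $n$, and for this $j$ equation (7) gives $R_{j\Delta}\leq\xi_j$. Thus $R_{j\Delta}+sj\Delta\leq g_s+2\Delta$. Letting $J\to\infty$ proves (9). ∎

### 7.2 Proof of Corollary 3

In the stated range the quadratic has roots $0<u<u'<1$ with $uu'=\alpha/(1-\alpha)$. Hence there is a $q\in(1,2)$ with $u^q=\alpha/(1-\alpha)$. Let $s=2/q-1$.

For $s'\in[0,1]$, the vector $(1,u)$, normalized in $\ell_{2/(1+s')}$, gives
$$g_{s'}\leq G(s'):=1-h_2(p)-2(1-p)\log(1+u)-2p\log(1-u)+(1+s')\log\big(1+u^{2/(1+s')}\big).$$
We first show that equality holds at $s'=s$. Let $m\in\mathcal M_s$ be the point defined by this vector, and put
$$w_0=\frac{1-p}{m(0)},\qquad w_1=\frac p{m(1)},\qquad\kappa=\frac{w_0-w_1}{w_0+w_1}.$$
By Jensen's inequality, $m$ is optimal if $(1,u)$ maximizes $\sum_zw_z|\hat v(z)|^2/\|v\|_q^2$, since this ratio equals $1$ there. On $v=(1,t)$ with $t\geq0$, the ratio is proportional to
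$$f(t)=\frac{1+t^2+2\kappa t}{(1+t^q)^{2/q}},$$
and $f'$ has the sign of $\varphi(t)=\kappa-t^{q-1}+t-\kappa t^q$. By the choice of $w$ and the quadratic equation,
$$\frac{f'(u)}{2f(u)}=\frac{1-p}{1+u}-\frac p{1-u}-\frac\alpha u=0.$$
Thus $\varphi(u)=0$, which gives $\kappa=(u^{q-1}-u)/(1-u^q)>0$. Because $\kappa>0$ and the ratio is symmetric in the two entries, it suffices to maximize over $v=(1,t)$ with $t\in[0,1]$.

A combination of four distinct real powers has at most three positive zeros, counted with multiplicity. Since $t^q\varphi(1/t)=-\varphi(t)$, the zeros of $\varphi$ are $u$, $1$ and $1/u$, and all are simple. As $\varphi(0)>0$, the function $f$ increases on $(0,u)$ and decreases on $(u,1)$. This proves $g_s=G(s)$.

Direct calculation gives $G'(s)=h_2(\alpha)=r$ and $(1+s)\log(1+u^q)=(1+s)r+2\alpha\log u$. By (9), $g$ is concave. It is touched from above by $G$ at the interior point $s$, so $r$ is a supergradient of $g$ there. The maximum in Theorem 6 is therefore attained at $s$, and $R_r=G(s)-sr$ is the stated expression. ∎
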